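# The Exact Stationarity Floor of Pipelined Cyclic Energy-Harvesting Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In energy-harvesting federated learning (EHFL), battery levels decide which clients can train. PipeCycle, due to Jeong and Pappas, relays $G$ models through groups of at most $n$ out of $N$ clients. Its convergence theorem requires a learning rate that shrinks quadratically with the horizon, and it leaves an error floor. We prove a bound whose learning-rate condition involves neither the horizon nor $G$, and we determine the worst-case floor exactly. Below an explicit charging probability $\delta_c$, the floor is zero. At and above $\delta_c$, it equals $\kappa^2\big(r(d-r)/(nd)\big)^2$, where $d=\gcd(N,nG)$, $r=n\bmod d$, and $\kappa$ bounds the differences between client gradients. *PipeCycle therefore converges on every problem if and only if energy is scarce or $\gcd(N,nG)$ divides $n$.* Away from the threshold, a zero floor comes with the optimal inverse-square-root rate in the horizon. Spare model copies at the server remove the floor at no energy cost.

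## I. Introduction

Federated learning (FL) on battery-powered devices must account for the time and energy spent on local training. PipeCycle [1] does so with a pipeline. The server repeatedly groups the charged clients that have been idle longest. Each group trains for $B$ slots, and its model is relayed to a later group.

Theorem 1 of [1] bounds a squared gradient norm by $F/(\zeta T)+\Lambda^2/\zeta$. Here $F$ is the initial suboptimality, $T$ counts aggregations, and $0<\zeta\le B\gamma/2$. Over $S_{\rm tot}$ slots, the learning rate must satisfy

$$\gamma<\frac{1}{4BL(d_{\max}^2+1)(G-1)},\qquad d_{\max}=\lfloor S_{\rm tot}/B\rfloor ,$$

where $L$ is the smoothness constant. For $G\ge2$, the inequality $T\le Gd_{\max}$ makes the first term at least $4LFd_{\max}\ge 2d_{\max}\|\nabla f(\mathbf x_0)\|^2$. The second term is at least the squared inter-group heterogeneity. The bound thus leaves open whether PipeCycle converges.

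In this work, we answer that question by analyzing the schedule that the batteries generate. When energy is scarce, random shortages keep reordering the clients, and every model sees all clients equally. When energy is plentiful, the schedule locks into a rotation. A model then receives every $G$-th group of that rotation, so it may miss some clients forever, although all clients charge at the same rate.

Theorem 1 gives a finite-horizon bound for all $\gamma\le1/(8LB)$. Theorem 2 gives the exact worst-case floor for every charging probability, including the critical one. Two corollaries give tuned rates and a way to remove the floor.

## II. Background and Related Work

### A. Energy Harvesting and Intermittent Availability

Unequal energy arrivals can bias FL [2], and a recent over-the-air EHFL analysis proves convergence to a neighborhood [3]. FedSWE [4] corrects for non-stationary availability, assuming independence across clients and rounds. Battery-driven selection has neither kind of independence.

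The closest results on bias are those of Rodio et al. [5] and Sun et al. [6]. They model participation by a finite irreducible Markov chain and bound the bias through the total variation distance between the actual and target client weights. Sun et al. also show that such a bias is unavoidable, and that it vanishes for identical clients in their model. The role of total variation is due to these works. Our schedule has an infinite state space and need not be recurrent, and we find a bias among identical clients. Ordered polling of harvesting nodes has been studied for throughput [7].

### B. Cyclic Client Participation

Cho et al. [8] analyze prescribed cyclic groups under the Polyak–Łojasiewicz condition. For nonconvex losses, Wang and Ji [9] express the participation error through gradient imbalance over windows of rounds. Crawshaw and Liu [10] remove the dependence on heterogeneity with control variates, assuming participation that is balanced over windows. Multi-model round robin [11] enforces balance by design. None of these results decides whether a relay chain of PipeCycle is balanced.

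Our descent argument adapts the windows of [9] and the prefix sums and step-dependent window length of Koloskova et al. [12]. We also use the Poisson-equation method [13] and exponential Lyapunov functions [14]. The new contributions are the analysis of the scheduler, the threshold, the divisibility criterion, and the floor with its exact constant.

## III. System Model

The $N$ clients minimize $f=\frac1N\sum_i f_i$. We assume $f^*=\inf f>-\infty$ and write $F=f(\mathbf x_0)-f^*$.

In each slot, each client harvests one energy unit with probability $\delta\in(0,1]$, independently across clients and slots. Batteries start empty and have no cap, as in the system model of [1]. A session consists of $B$ training slots and one transmission, and costs $B+1$ units.

## IV. Battery-aware Pipelined Cyclic Participation

### A. Group Formation

The server attempts to form a group every $R$ slots. We call these attempts *instants*. The instants whose groups finish within the horizon are $t=1,\dots,I$, where $I=\lfloor(S_{\rm tot}-B)/R\rfloor$. At most $G=\lceil B/R\rceil$ groups coexist.

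A client is *idle* if it was not selected in the preceding $G-1$ instants. It is *charged* if it holds at least $B+1$ units not committed to earlier sessions. An instant is *short* if some client is uncharged, and $Z$ denotes the number of short instants.

The server keeps the clients in a list. It selects the first $n$ idle and charged clients, or all of them if there are fewer. It then moves them to the end of the list in their existing order. This is the longest-idle-first rule, with ties resolved by the previous order. If nobody is eligible, no group is formed.

We assume throughout that

$$nG\le N,\qquad \delta_c:=\frac{n(B+1)}{NR}<1 .$$

The rule $n=\lfloor N/(2.5G)\rfloor$ of [1] satisfies both conditions.

### B. Local Training and Aggregation

Let $\mathbb G_1,\dots,\mathbb G_T$ be the groups in order of formation. Each member of $\mathbb G_\tau$ takes $B$ stochastic gradient steps of size $\gamma$ from a common reference model. The average of the results is $\mathbf x_\tau$. Equal weights correspond to the equal batch sizes used in [1].

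### C. Pipelined Cyclic Structure

The reference model of $\mathbb G_\tau$ is $\mathbf x_{\tau-G}$, with $\mathbf x_\tau=\mathbf x_0$ for $\tau\le0$. Equivalently, the first-in-first-out hub queue starts with $G$ copies of $\mathbf x_0$. Groups whose indices agree modulo $G$ form a *chain*.

This is the parallel-chain structure used in the analysis of [1]. We do not model the additional step in its pseudocode that flushes the queue when the pipeline is empty.

## V. Convergence Analysis

Write $f_{\mathbb G}=|\mathbb G|^{-1}\sum_{i\in\mathbb G}f_i$.

**Assumption 1** (Smoothness). Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2** (Gradient noise). Given the energy arrivals and all earlier samples, stochastic gradients are unbiased, are independent across clients, and have variance at most $\sigma^2$.

**Assumption 3** (Heterogeneity). For all $\mathbf x,i,j$ and every group $\mathbb G$ that can be formed,

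$$\|\nabla f_i(\mathbf x)-\nabla f_j(\mathbf x)\|\le\kappa,\qquad \|\nabla f_{\mathbb G}(\mathbf x)-\nabla f(\mathbf x)\|\le\beta .$$

One may always take $\beta=\kappa$. Assumption 3 of [1], with its group sums read as averages, implies ours with $\kappa=2(\tilde\alpha+\tilde\beta)$ and $\beta=\tilde\beta$.

For horizons with $\mathbb E T>0$, define

$$\mathcal E=\frac{\mathbb E\sum_{\tau=1}^T\|\nabla f(\mathbf x_{\tau-G})\|^2}{\mathbb E T},\qquad K=\frac{\mathbb E T}{G},\qquad \omega^2=\frac{\mathbb E\sum_{\tau=1}^T|\mathbb G_\tau|^{-1}}{\mathbb E T}\le1 .$$

The *stationarity gap* $\mathcal E$ averages over reference models, as does the last step of the proof in [1]. The statement in [1] instead names a virtual model that sums the updates of all chains. That model is unsuitable for $G\ge2$: if every chain converges to $\mathbf x^*$, it converges to $\mathbf x_0+G(\mathbf x^*-\mathbf x_0)$.

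The pipeline enters through

$$d=\gcd(N,nG),\qquad r=n\bmod d,\qquad M=\frac Nd,\qquad \phi=\frac{r(d-r)}{nd}.$$

**Theorem 1** (Finite-horizon stationarity gap). *Let Assumptions 1–3 hold. Let $h\ge1$ be an integer with $\epsilon:=L\gamma Bh\le1/8$. Then*

$$\sqrt{\mathcal E}\le 3\sqrt{\frac{F}{\gamma BK}+L\gamma\sigma^2\omega^2}+3L\gamma\big(\sqrt B\sigma+B\kappa\big)+(1+6\epsilon)\Psi_h. \tag{1}$$

*The participation error $\Psi_h$, defined in (4), satisfies:*

- *(a) $\Psi_h\le\beta$.*
- *(b) $\Psi_h\le\phi\kappa+\beta\sqrt{M^2/h^2+M(1+2\mathbb EZ)/K}$.*
- *(c) If $\delta<\delta_c$, then $\Psi_h\le\kappa\sqrt{C/h}$, where $C\ge1$ depends only on $N,n,G,B,R,\delta$.*

*Moreover, $\mathbb EZ=o(I)$ if $\delta=\delta_c$. If $\delta>\delta_c$, then*

$$\mathbb EZ\le Z_0:=\frac{6(B+1)}{R(\delta-\delta_c)}+\frac{32(1+\ln 2N)}{R(\delta-\delta_c)^2}.$$

*Proof.* See Appendix B-B.

Part (a) already removes $d_{\max}$ from the bound and enlarges the admissible learning rate by a factor of order $Gd_{\max}^2$. The next theorem shows that parts (b) and (c) are asymptotically exact.

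**Theorem 2** (Exact floor). *Fix $L,\kappa>0$ and $\sigma\ge0$. Let $\mathcal C$ contain all problems, in any dimension and with any initial model, that satisfy Assumptions 1–3 with $\beta=\kappa$. Then*

$$\sup_{\mathcal C}\ \limsup_{S_{\rm tot}\to\infty}\ \inf_{0<\gamma\le1/L}\mathcal E=\begin{cases}0,&\delta<\delta_c,\\ \phi^2\kappa^2,&\delta\ge\delta_c.\end{cases}$$

*The same identity holds with $\liminf$ in place of $\limsup$.*

*Proof.* See Appendix B-C.

The lower bound holds with exact gradients, even if the learning rate is tuned to the problem and the horizon.

**Corollary 1** (System-level rates). *For fixed system parameters,*

$$I\ge \mathbb ET\ge\min\{1,\delta/\delta_c\}\,I-O(\sqrt I), \tag{2}$$

*so $K=\Theta(S_{\rm tot})$. For $F>0$ and a suitable $\gamma$, the following bounds hold with absolute implied constants. If $\delta<\delta_c$, then*

$$\mathcal E=O\left(\frac{LF}K+\sqrt{\frac{LF(\sigma^2/B+C\kappa^2)}K}\right).$$

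*If $\delta>\delta_c$ and $d\mid n$, then $\omega^2\le 1/n+Z_0/\mathbb ET$ and*

$$\mathcal E=O\left(\sqrt{\frac{LF\sigma^2\omega^2}{BK}}+\Big(\frac{LF(\sigma/\sqrt B+\kappa+M\beta)}K\Big)^{2/3}+\frac{LF+M(1+Z_0)\beta^2}K\right). \tag{3}$$

**Corollary 2** (Removing the floor). *Start the hub queue with $G'\ge G$ copies of $\mathbf x_0$, where $\gcd(N,nG')\mid n$. Define $\mathcal E,K,d,M$ with $G'$ in place of $G$. The schedule and energy use are unchanged, and the floor is zero for every $\delta$.*

*Suppose also that the server forms a group only when the first $n$ clients in the list are all charged. Then (2) remains valid, and (3) holds for every $\delta\in(0,1]$ with $Z_0=0$ and $\omega^2=1/n$.*

*Proofs.* See Appendix B-D.

**Remark** (Optimal exponent). Both rates in Corollary 1 are $O(S_{\rm tot}^{-1/2})$. For $\varepsilon$ below a constant multiple of $\sqrt{LF}$, any randomized method needs $\Omega(LF\sigma^2\varepsilon^{-4})$ stochastic gradients in the worst case to reach $\mathbb E\|\nabla f\|\le\varepsilon$ [15]. At most $NS_{\rm tot}$ gradients fit in the horizon. Taking all $f_i$ equal shows that no algorithm improves the exponent $1/2$ when $\sigma>0$.

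## VI. Evaluation on the Published Configurations

The experiments in [1] use $N=100$, $B=20$ and $nG=40$, with a battery cap too large to be reached. Taking $R=B/G$ gives $\delta_c=0.42$ and the values below. The accuracies are the non-IID results reported in [1]. We ran no new experiments.

| $G$ | $n$ | Floor for $\delta\ge0.42$ | Smallest $G'$ | Accuracy, $\delta=0.1$ | Accuracy, $\delta=1$ |
|---|---|---|---|---|---|
| 2 | 20 | $0$ | 2 | 65.0% | 64.5% |
| 5 | 8 | $0.36\kappa^2$ | 6 | 61.1% | 61.5% |
| 10 | 4 | $0.64\kappa^2$ | 11 | 65.3% | 45.8% |

In a locked rotation, a chain sees 100%, 40% and 20% of the clients, respectively. One spare copy restores full coverage in both affected configurations.

This offers an explanation for the loss of accuracy at $G=10$ when energy is plentiful. However, a worst-case asymptotic floor does not predict test accuracy. The $G=5$ row shows no loss, and [1] reports some loss at $G=10$ already for $\delta=0.3$.

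## VII. Conclusions

We replaced the convergence bound of PipeCycle with one whose limiting value is exact in the worst case. The floor is determined by a charging threshold and a greatest common divisor, and the server can remove it without changing the schedule.

Some quantitative questions remain for the unmodified scheduler. Our constant $C$ is not explicit and may be large, and we give no rate at $\delta=\delta_c$. Small batteries, other tie-breaking rules, and queue flushing also need separate analyses.

## Appendix A. Preliminaries

**Windows.** Cut each chain into consecutive windows of $h$ groups. The last window of a chain may be shorter. For a window $W$ with groups $\mathbb G^1,\dots,\mathbb G^{m_W}$, set

$$b_W=\sup_{\mathbf x}\max_{k\le m_W}\Big\|\sum_{l=1}^k\big(\nabla f_{\mathbb G^l}(\mathbf x)-\nabla f(\mathbf x)\big)\Big\|,\qquad \Psi_h^2=\frac{\mathbb E\sum_Wb_W^2}{h\,\mathbb ET}. \tag{4}$$

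**Energy accounting.** Let $A_i(t)$ be the energy harvested by client $i$ in the first $tR$ slots, divided by $B+1$. Let $J_i(t)$ count its selections through instant $t$, and put $Q_i=A_i-J_i\ge0$. The client is charged at $t$ exactly when $A_i(t)-J_i(t-1)\ge1$.

Write $A_i(u,v]=A_i(v)-A_i(u)$, and likewise for $J_i$. Put

$$\lambda=\frac{\delta R}{B+1},\qquad \mu=\frac nN,\qquad D_c(u,v)=\max_i\max_{u\le s\le s'\le v}\big|A_i(s,s']-c(s'-s)\big| .$$

Then $\lambda/\mu=\delta/\delta_c$. Doob's $L^2$ inequality gives

$$\mathbb E D_\lambda(u,v)\le\sqrt{NR(v-u)}, \tag{5}$$

also conditionally on the history through $u$.

**Runs.** A *run* is an interval containing no short instant. The non-idle clients always form a suffix of the list, of length at most $n(G-1)\le N-n$. During a run, each instant therefore selects the first $n$ clients and rotates the list. In a run of length $\ell$, every client is selected at least $\mu\ell-1$ times.

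**Harris' theorem** [16]. Suppose a Markov kernel $P$ and a function $V\ge0$ satisfy $PV\le\rho V+c$ with $\rho\in(0,1)$. Suppose also that the measures $P(x,\cdot)$ dominate a common nonzero measure for $x\in\{V\le H\}$, where $H>2c/(1-\rho)$. Then $P$ has a unique invariant law $\pi$. Moreover, there are $c'<\infty$ and $\rho'<1$ such that $|P^k\varphi-\pi\varphi|\le c'\rho'^k(1+V)$ for all $k$ and all $|\varphi|\le1$.

## Appendix B. Convergence Analyses

### A. Lemmas

Say that $i$ *overtakes* $j$ at an instant if $j$ is ahead of $i$ in the list, $i$ is selected, and $j$ is not.

**Lemma 1** (Fairness).

1. *An overtaken client is uncharged.*
2. *If $i$ is charged throughout $(u,v]$ and overtakes $j$ there $k$ times, then $J_i(u,v]\ge J_j(u,v]+k-1$.*
3. *If $j$ is uncharged at $v$, then $J_j(u,v]\ge A_j(u,v]-1$ for all $u\le v$.*
4. *If $v$ is short, then for all $u\le v$, all $i$, and all real $c$,*

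$$J_i(u,v]\ge c(v-u)-2D_c(u,v)-3,\qquad (c-\mu)(v-u)\le2D_c(u,v)+3. \tag{6}$$

*Proof.* A client ahead of an idle client is idle. It can therefore be passed over only if it is uncharged. This proves claim 1.

The quantity $J_i-J_j-\mathbf 1\{j\text{ is ahead of }i\}$ rises by one when $i$ overtakes $j$. It falls by one when $j$ overtakes $i$, and is otherwise constant. Claim 1 excludes the decreases, which proves claim 2.

Claim 3 follows from $J_j(v)>A_j(v)-1$ and $J_j(u)\le A_j(u)$.

For claim 4, let $j$ be uncharged at $v$. Let $s$ be the last instant in $(u,v]$ at which $i$ is uncharged, with $s=u$ if there is none. Claims 2 and 3 give

$$J_i(u,s]\ge A_i(u,s]-1,\qquad J_i(s,v]\ge A_j(s,v]-2 .$$

Adding these proves the first inequality in (6). The second follows from $\sum_iJ_i(u,v]\le n(v-u)$. ∎

**Lemma 2** (Locking). *If $\delta>\delta_c$, then $\mathbb EZ\le Z_0$.*

*If $\delta\ge\delta_c$ and $\varepsilon>0$, there is an integer $H$ with the following property. Cut $\{1,\dots,I\}$ into $H$ intervals whose lengths differ by at most one. For all large $I$, those intervals that are runs have expected total length at least $(1-\varepsilon)I$. In particular, $\mathbb EZ=o(I)$.*

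*Proof.* Suppose $\delta>\delta_c$. If $t\ge6/(\lambda-\mu)$ is short, then (6) with $u=0$ and $c=\lambda$ gives

$$\max_{i,\ s\le t}|A_i(s)-\lambda s|\ge(\lambda-\mu)t/8 .$$

By Hoeffding's maximal inequality, this has probability at most $2N\exp(-(\delta-\delta_c)^2Rt/32)$. Since $\sum_{t\ge1}\min\{1,2Ne^{-at}\}\le(1+\ln2N)/a$, we get $\mathbb EZ\le Z_0$. The intervals that are not runs have total length at most $Z\lceil I/H\rceil$, so any $H>2Z_0/\varepsilon$ works.

Now suppose $\delta=\delta_c<1$. Define the backward processes

$$W_i^t(y/t)=t^{-1/2}\big(A_i(t-y,t]-\mu y\big),\qquad y=0,\dots,t,$$

with linear interpolation. By Donsker's theorem, $W^t$ converges in law on $[0,1]$ to a nondegenerate Brownian motion in $\mathbb R^N$. Consider the open sets of paths

$$U_k=\Big\{w:\ \max_i\sup_{x\le4^{-k}}|w_i(x)-2^kx|<2^{-k}/10\Big\}.$$

By Brownian scaling they all have the same probability, which is positive because Wiener measure has full support. Hence infinitely many of them occur with positive probability. By Blumenthal's zero–one law, that probability is one. The portmanteau theorem then gives a $k_0$ such that, for all large $t$,

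$$\Pr\Big[W^t\in\bigcup_{k\le k_0}U_k\Big]\ge1-\varepsilon/2 .$$

Suppose $W^t\in U_k$ with $k\le k_0$. Put $\ell=4^{-k}t$, $u=t-\lfloor\ell\rfloor$ and $c=\mu+\ell^{-1/2}$. Then $D_c(u,t)\le\sqrt\ell/5$. By (6), every short $v\in(u,t]$ satisfies $v-u\le2\ell/5+3\sqrt\ell$. Thus $(t-\ell/2,t]$ is a run when $t$ is large.

With $c_0=4^{-k_0}/2$, it follows that $((1-c_0)t,t]$ is a run with probability at least $1-\varepsilon/2$. For $j\ge2/c_0$ and large $I$, the $j$-th interval lies in such a set, with $t$ its right endpoint. If $H>8/(c_0\varepsilon)$, the earlier intervals have total length at most $\varepsilon I/2$. ∎

**Lemma 3** (Negative drift). *Let $\delta<\delta_c$ and $q=\max_iQ_i$. There are constants $\ell,q_0$ such that $q(u)\ge q_0$ implies*

$$\mathbb E[q(u+\ell)-q(u)\mid\text{history through }u]\le-1 .$$

*Proof.* All expectations below are conditional on this history. Put $v=u+\ell$, $D=D_\lambda(u,v)$ and $q_0=(R+1)\ell+1$.

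In one instant, each $Q_i$ falls by at most one and rises by at most $R$. A client $i$ attaining $q(v)$ is therefore charged throughout $(u,v]$, and

$$q(v)-q(u)\le\lambda\ell+D-J_i(u,v].$$

We bound $J_i(u,v]$ in two ways.

Let $Z'$ count the short instants in $(u,v]$. The other instants form at most $Z'+1$ runs, so $J_i(u,v]\ge\mu\ell-2Z'-1$. Hence

$$q(v)-q(u)\le D+1+2Z'-(\mu-\lambda)\ell. \tag{7}$$

For the second bound, call a short instant *dry* if its lowest-indexed uncharged client harvests nothing in the next $4NR$ slots. Let $\Gamma$ count the dry instants in $(u,v-4N]$. Independence of future arrivals gives

$$\mathbb E\Gamma\ge(1-\delta)^{4NR}(\mathbb EZ'-4N).$$

A continuously charged client is selected in every $2N$ consecutive instants. Indeed, it waits at most $G-1$ instants to become idle, and each further wait moves it forward in the list. So $i$ is selected twice in the $4N$ instants after a dry instant. On the second occasion it overtakes the uncharged client.

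Each overtaking is attributed to at most $4N$ dry instants. Therefore $i$ overtakes some client $j$ at least $\Gamma/(4N^2)$ times.

Let $s$ be the last instant in $(u,v]$ at which $j$ is uncharged, with $s=u$ if there is none. Let $s'$ be the last short instant in $(s,v]$, with $s'=s$ if there is none. All overtakings of $j$ occur by $s$, and $(s',v]$ is a run. Lemma 1 gives

$$\begin{aligned}J_i(u,s]&\ge\lambda(s-u)-D-2+\Gamma/(4N^2),\\ J_i(s,s']&\ge\lambda(s'-s)-D-2,\\ J_i(s',v]&\ge\mu(v-s')-1.\end{aligned}$$

Since $\mu>\lambda$, we obtain

$$q(v)-q(u)\le3D+5-\Gamma/(4N^2). \tag{8}$$

Use (7) if $\mathbb EZ'\le(\mu-\lambda)\ell/4$, and (8) otherwise. By (5), the expected drift is at most $-c\ell+O(\sqrt\ell)$ in either case. Here $c>0$ and the implied constant do not depend on the history. Take $\ell$ large. ∎

**Lemma 4** (Balance below the threshold). *If $\delta<\delta_c$, then $\mathbb E\sum_Wb_W^2\le C'\kappa^2I$ for all $h$ and $I$. The constant $C'$ depends only on $N,n,G,B,R,\delta$.*

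*Proof.* Let $X_t$ record $Q(t)$, the list, the selected sets at the last $G$ instants, and the number of groups formed modulo the number of chains. Its state space consists of the states reachable from empty batteries and any initial list. This is a Markov chain whose kernel $P$ commutes with relabeling the clients.

*Step 1: ergodicity.* Take $\ell$ from Lemma 3, $\theta=1/(2R^2\ell^2)$ and $V=e^{\theta q}$. We have $|q(u+\ell)-q(u)|\le R\ell$. Lemma 3 and the inequality $e^x\le1+x+x^2$ for $|x|\le1$ give

$$P^\ell V\le\rho V+c,\qquad \rho=1-\theta/2,$$

for a finite $c$. Iterating gives $P^{k\ell}V\le\rho^kV+c(1-\rho^k)/(1-\rho)$. The level $2c/(1-\rho)$ in Harris' theorem is thus the same for every $k$. Since $PV\le e^{\theta R}V$, we also have $\sup_t\mathbb EV(X_t)<\infty$.

Let $x^\circ$ be the state with empty batteries, list $(1,\dots,N)$, no recent selections, and counter zero. Every finite arrival pattern has positive probability because $0<\delta<1$. The following pattern leads from any state to $x^\circ$:

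1. Raise each $Q_i$ to an integer, then stop arrivals until all energy is spent.
2. Fund solo sessions of client 1 until the counter is congruent to $-N$.
3. Fund one solo session for each of $1,\dots,N$, in that order.
4. Wait $G$ instants without arrivals.

The state $x^\circ$ has a self-loop, and the sublevel sets of $V$ are finite. Harris' theorem therefore applies to $P^{k\ell}$ for large $k$. By uniqueness, its invariant law $\pi$ is invariant under relabeling.

*Step 2: martingale decomposition.* Fix a chain and a client $i$. Put $\varphi(X_t)=\mathbf 1\{i\in\mathbb G\}/|\mathbb G|-1/N$ if a group $\mathbb G$ of that chain is formed at $t$, and $\varphi(X_t)=0$ otherwise.

These functions sum to zero over $i$, so symmetry gives $\pi\varphi=0$. Harris' theorem and $PV\le e^{\theta R}V$ give constants $c_1<\infty$ and $\rho_1<1$ with

$$|P^k\varphi|\le\min\{1,c_1\rho_1^kV\}\le(c_1\rho_1^kV)^{1/2}\qquad\text{for all }k.$$

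Hence $\hat\varphi=\sum_{k\ge1}P^k\varphi$ satisfies $\sup_t\mathbb E\hat\varphi(X_t)^2<\infty$. The variables

$$\xi_t=\varphi(X_t)+\hat\varphi(X_t)-\hat\varphi(X_{t-1})$$

are martingale differences with uniformly bounded second moments.

Let $t_j$ be the instant of the chain's $jh$-th group, truncated at $I$, with $t_0=0$. These are stopping times. For $t_j<t\le t_{j+1}$,

$$\sum_{t_j<s\le t}\varphi(X_s)=\sum_{t_j<s\le t}\xi_s+\hat\varphi(X_{t_j})-\hat\varphi(X_t).$$

Apply Doob's inequality to each stopped martingale and sum over the nonempty intervals:

$$\mathbb E\sum_j\max_{t_j<t\le t_{j+1}}\Big(\sum_{t_j<s\le t}\varphi(X_s)\Big)^2\le8\sum_{t=1}^I\mathbb E\xi_t^2+8\sum_{t=0}^I\mathbb E\hat\varphi(X_t)^2=O(I).$$

Since $\|\nabla f_i-\nabla f\|\le\kappa$, the number $b_W$ is at most $\kappa$ times the sum over $i$ of the largest absolute partial sums in $W$. Cauchy–Schwarz and summation over the chains finish the proof. ∎

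**Lemma 5** (Coverage in a run). *Let $\mathbf u(\mathbb G)\in\mathbb R^N$ be the uniform distribution on $\mathbb G$. Within a run, any $M$ consecutive groups of a given chain have the same average $\mathbf p$ of $\mathbf u(\mathbb G)$. There is a set $\mathcal P$ of $rM$ clients such that*

$$p_i=\frac{\lfloor n/d\rfloor+\mathbf 1\{i\in\mathcal P\}}{nM},\qquad \sum_{i\in\mathcal P}\Big(p_i-\frac1N\Big)=\phi,\qquad \Big\|\sum_ip_i\nabla f_i-\nabla f\Big\|\le\phi\kappa .$$

*Proof.* Number the clients $0,\dots,N-1$ by their list positions at the chain's first instant in the run. Its groups are then $\{knG,\dots,knG+n-1\}$ modulo $N$, for $k=0,1,\dots$.

Over $M$ consecutive values of $k$, the residue $knG$ visits each multiple of $d$ once. Client $i$ therefore appears once for every $j\in\{0,\dots,n-1\}$ with $j\equiv i\pmod d$. This gives $p_i$.

The excess mass on $\mathcal P$ is $rM(1-r/d)/(nM)=\phi$. Thus $\sum_ip_i\nabla f_i-\nabla f$ is $\phi$ times a difference of two convex combinations of client gradients. ∎

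**Lemma 6** (Throughput). *Inequality (2) holds.*

*Proof.* Let $v\le I$ be the last short instant, with $v=0$ if there is none. Summing the first inequality in (6) over $i$ shows that at least $(\lambda v-2D_\lambda(0,I)-3)/\mu$ groups are formed by $v$. Every later instant forms a group. Apply (5). ∎

### B. Proof of Theorem 1

*Step 1: movement within a window.* Condition on the energy arrivals, which fixes the schedule. Write $\|\cdot\|_*$ for the conditional root mean square norm, and put $\eta=\gamma B$.

Fix a window $W$ with $m\le h$ groups and first reference model $\mathbf x$. Let $Y$ be the maximum of $\|\mathbf y-\mathbf x\|_*$ over the local iterates $\mathbf y$ at which the window evaluates gradients. These include its reference models. Assumptions 1 and 2 make $Y$ finite. Put

$$g=\|\nabla f(\mathbf x)\|_*,\quad p=\frac{b_W}h,\quad \nu^2=\gamma^2B\sigma^2\sum_{\mathbb G\in W}\frac1{|\mathbb G|},\quad \varrho=L\gamma(\sqrt B\sigma+B\kappa),\quad s=L\nu+\varrho .$$

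After $k\le m$ groups, the model is

$$\mathbf x^k=\mathbf x-\eta k\nabla f(\mathbf x)-\eta\mathbf e_k-\boldsymbol\xi_k,$$

where $\boldsymbol\xi_k$ is the accumulated gradient noise. Assumption 2 gives $\mathbb E[\boldsymbol\xi_k\mid\mathbf x]=0$ and $\|\boldsymbol\xi_k\|_*\le\nu$. Smoothness and (4) give $\|\mathbf e_k\|_*\le b_W+kLY$.

For $k<m$, a local iterate of the next group satisfies

$$\|\mathbf y-\mathbf x^k\|_*\le\eta(g+\kappa+LY)+\gamma\sqrt B\sigma .$$

Add the two displacements, use $k+1\le h$, and multiply by $L$. This yields

$$(1-\epsilon)LY\le\epsilon(g+p)+s. \tag{9}$$

*Step 2: descent.* Put $\mathbf e=\mathbf e_m/h$ and

$$\mathbf x^+=\mathbf x^m-\eta(h-m)\nabla f(\mathbf x)=\mathbf x-\eta h(\nabla f(\mathbf x)+\mathbf e)-\boldsymbol\xi_m .$$

For a full window, $\mathbf x^+$ is its output. For an incomplete last window, it is an auxiliary point.

Use smoothness and the identity $2\langle\mathbf a,\mathbf a+\mathbf e\rangle=\|\mathbf a\|^2+\|\mathbf a+\mathbf e\|^2-\|\mathbf e\|^2$ to get

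$$\mathbb Ef(\mathbf x^+)\le\mathbb Ef(\mathbf x)-\frac{\eta h}2\big(g^2-\|\mathbf e\|_*^2\big)-\eta h\Big(\frac12-\epsilon\Big)\|\nabla f(\mathbf x)+\mathbf e\|_*^2+L\nu^2 .$$

Since $\epsilon\le1/8$, we can drop the third term:

$$hg^2\le\frac2\eta\big(\mathbb Ef(\mathbf x)-\mathbb Ef(\mathbf x^+)+L\nu^2\big)+h\|\mathbf e\|_*^2. \tag{10}$$

With $\tilde s=\sqrt{m/h}\,s$, inequality (9) and $\|\mathbf e\|_*\le p+(m/h)LY$ also give

$$(1-\epsilon)\|\mathbf e\|_*\le\epsilon g+p+\tilde s. \tag{11}$$

*Step 3: summation.* For a quantity $c$ indexed by windows, define the norm

$$[c]=\Big(\frac h{\mathbb ET}\,\mathbb E\sum_Wc_W^2\Big)^{1/2},$$

where the expectation is now over arrivals. Then $[p]=\Psi_h$. Put $a^2=2F/(\eta K)+2L\gamma\sigma^2\omega^2$.

The function values in (10) telescope along each chain to at most $F$. Hence $[g]\le a+[\|\mathbf e\|_*]$, and (11) gives

$$(1-2\epsilon)[g]\le(1-\epsilon)a+\Psi_h+[\tilde s].$$

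Each reference model in a window has root mean square gradient norm at most $g+LY$. By (9),

$$(1-\epsilon)\sqrt{\mathcal E}\le[g]+\epsilon\Psi_h+[\tilde s].$$

Combining the last two inequalities gives

$$\sqrt{\mathcal E}\le\frac{a+2[\tilde s]+(1+2\epsilon)\Psi_h}{1-2\epsilon}.$$

Finally, $[L\nu]^2=\epsilon L\gamma\sigma^2\omega^2\le a^2/16$, so $[\tilde s]\le a/4+\varrho$. Therefore $\sqrt{\mathcal E}\le2a+\frac83\varrho+(1+6\epsilon)\Psi_h$, which implies (1).

*Step 4: participation error.* Part (a) follows from $b_W\le m_W\beta$ and $\sum_Wm_W^2\le hT$.

Part (c) follows from Lemmas 4 and 6 for large $I$. Enlarging $C$ covers the finitely many remaining values of $I$. The claims about $Z$ are in Lemma 2.

For part (b), let $z_W$ count the short instants from the first to the last group of $W$, inclusive. A prefix of $W$ consists of at most $z_W$ groups formed at short instants and at most $z_W+1$ stretches lying inside runs. Remove as many blocks of $M$ consecutive groups as possible from each stretch. At most $c_W=\min\{h,(z_W+1)M\}$ groups remain. Lemma 5 gives

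$$b_W\le m_W\phi\kappa+c_W\beta .$$

There are at most $T/h$ full windows with $z_W=0$, and each has $c_W\le M$. For the other windows, use $c_W^2/h\le(z_W+1)M$. At most $G$ windows are incomplete, and $\sum_Wz_W\le GZ$. Thus

$$\frac1h\sum_Wc_W^2\le\frac{TM^2}{h^2}+GM(1+2Z).$$

Minkowski's inequality proves (b). ∎

### C. Proof of Theorem 2

*Upper bound.* Lemma 6 gives $K=\Theta(I)$. Take $\gamma=1/(LB\sqrt K)$ and $h=\lceil K^{1/4}\rceil$. Then $\epsilon$ and the first two terms of (1) tend to zero.

If $\delta<\delta_c$, part (c) gives $\Psi_h\to0$. Otherwise $\mathbb EZ=o(K)$, and part (b) gives $\limsup\Psi_h\le\phi\kappa$.

*Lower bound.* Assume $\delta\ge\delta_c$ and $\phi>0$. By rescaling, take $L=\kappa=1$. Use exact gradients and fix $\varepsilon\in(0,1/2)$.

The locked order can be random, so one problem must be hard for every order. We use a variable $\mathbf y$ that learns which clients a chain favors, and a variable $v$ on which exactly those clients pull. A third variable $w$ rules out very small learning rates.

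*Step 1: construction.* Choose a smooth $\chi:\mathbb R\to[0,1]$ with

$$\chi(z)=0\ \text{ for }z\le\frac{\lfloor n/d\rfloor+1/3}{nM},\qquad \chi(z)=1\ \text{ for }z\ge\frac{\lfloor n/d\rfloor+2/3}{nM}.$$

Choose a bounded smooth $\psi$ with $\psi(v)=v$ on $[0,2]$, $|\psi'|\le1$ and $|\psi''|\le1/4$. Let $\mathbf 1_i$ be the $i$-th unit vector of $\mathbb R^N$. For small $a>0$, define

$$f_i(\mathbf y,v,w)=\frac{\|a^2\mathbf y-\mathbf 1_i\|^2}{2a}+\frac{v^2}4-(1-\varepsilon)\chi(a^2y_i)\psi(v)+\frac{a^3w^2}2 .$$

Start at $(\mathbf 0,0,w_0)$, with $w_0$ chosen in Step 4. Implied constants below do not depend on $a$, $\gamma$, $I$ or $w_0$.

The $vv$ entry of each Hessian lies in $[1/4,3/4]$, and all other entries are $O(a^2)$. Client gradients differ by at most $1-\varepsilon$ in the $v$ coordinate and by $O(a)$ elsewhere. Each $f_i$ is bounded below. The problem therefore belongs to $\mathcal C$ for small $a$.

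*Step 2: tracking.* Put $\hat{\mathbf y}=a^2\mathbf y$. For $\gamma\le1$, a local step of client $i$ is

$$\hat{\mathbf y}\leftarrow(1-\gamma a^3)\hat{\mathbf y}+\gamma a^3\big(\mathbf 1_i+O(a)\big),\qquad v\leftarrow(1-\gamma/2)v+\gamma(1-\varepsilon)\chi(\hat y_i).$$

By induction, $\hat{\mathbf y}=O(1)$ and $v\in[0,2]$ at all times. Let $\vartheta=1-(1-\gamma a^3)^B\le Ba^3$, and take $a$ small enough that $Ba^3\le1/2$.

Consider $m\ge M$ consecutive groups of one chain inside a run, indexed by $k=0,\dots,m-1$. Denote their reference models by $(\mathbf y_k,v_k,w_k)$ and their uniform distributions by $\mathbf u_k$. Let $\mathbf p,\mathcal P$ be as in Lemma 5. Then

$$\hat{\mathbf y}_{k+1}=(1-\vartheta)\hat{\mathbf y}_k+\vartheta\big(\mathbf u_k+O(a)\big).$$

Sums of $\mathbf u_k-\mathbf p$ over intervals have norm at most $2M$. Summation by parts gives

$$\|\hat{\mathbf y}_k-\mathbf p\|=O(e^{-\vartheta k}+M\vartheta+a).$$

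The local values of $\hat{\mathbf y}$ lie within $O(\vartheta)$ of $\hat{\mathbf y}_k$. For $k\ge k_0:=\lceil\vartheta^{-1}\ln(1/a)\rceil$, they are all within $O(a)$ of $\mathbf p$. Now fix $a$ so small that $\chi(\hat y_i)=\mathbf 1\{i\in\mathcal P\}$ at all these points.

*Step 3: bias.* Put $\vartheta'=1-(1-\gamma/2)^B\ge\vartheta$. For $k\ge k_0$,

$$\frac{v_{k+1}}2=(1-\vartheta')\frac{v_k}2+\vartheta'(1-\varepsilon)\mathbf u_k(\mathcal P),\qquad \partial_vf(\mathbf y_k,v_k,w_k)=\frac{v_k}2-(1-\varepsilon)\frac{|\mathcal P|}N .$$

Put $C_1=\ln(1/a)+M+2$, and suppose $\vartheta m\ge C_1/(\varepsilon\phi)$. This implies $m>\max\{k_0,M\}$. Sum the recursion and use Lemma 5 and $v_k\in[0,2]$:

$$\sum_{k=k_0}^{m-1}\partial_vf(\mathbf y_k,v_k,w_k)\ge(1-\varepsilon)\phi(m-k_0)-M-\frac1\vartheta\ge(1-\varepsilon)\phi m-\frac{C_1}{\vartheta}\ge(1-2\varepsilon)\phi m .$$

By Cauchy–Schwarz,

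$$\sum_{k=0}^{m-1}\|\nabla f(\mathbf y_k,v_k,w_k)\|^2\ge(1-2\varepsilon)^2\phi^2m. \tag{12}$$

*Step 4: all learning rates.* Take $H$ from Lemma 2. Set $C_2=2GHC_1/(\varepsilon\phi)$ and $w_0=a^{-3}e^{2C_2}$. The problem is now fixed, independently of $I$ and $\gamma$. Let $I$ be large.

Suppose $\vartheta I\ge C_2$. Each of the $H$ intervals that is a run contains at least $I/(2GH)$ groups of every chain, so (12) applies to it. Lemma 2 and $T\le I$ give

$$\mathcal E\ge(1-\varepsilon)(1-2\varepsilon)^2\phi^2 .$$

Suppose instead that $\vartheta I<C_2$. Every reference model then satisfies

$$\partial_wf\ge a^3w_0(1-\vartheta)^I\ge a^3w_0e^{-2\vartheta I}\ge1,$$

so $\mathcal E\ge1\ge\phi^2$.

These bounds are uniform over $\gamma\in(0,1]$. Letting $\varepsilon\to0$ proves the lower bound for the $\liminf$, and hence both identities. ∎

### D. Proofs of the Corollaries

*Corollary 1.* Inequality (2) is Lemma 6. For $\eta=\gamma B\le1/(8L)$, take $h=\lfloor1/(8L\eta)\rfloor\ge1/(16L\eta)$. Squaring (1) gives

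$$\mathcal E=O\Big(\frac F{\eta K}+c_1\eta+c_2^2\eta^2+c_3\Big).$$

For $\delta<\delta_c$, part (c) allows $c_1=L(\sigma^2/B+C\kappa^2)$ and $c_2=c_3=0$. For $\delta>\delta_c$ and $d\mid n$, we have $\phi=0$, and part (b) allows

$$c_1=\frac{L\sigma^2\omega^2}B,\qquad c_2=L\Big(\frac\sigma{\sqrt B}+\kappa+M\beta\Big),\qquad c_3=\frac{M(1+Z_0)\beta^2}K .$$

In both cases choose

$$\eta=\min\Big\{\frac1{8L},\ \Big(\frac F{c_1K}\Big)^{1/2},\ \Big(\frac F{c_2^2K}\Big)^{1/3}\Big\},$$

omitting entries with zero denominator. A group has fewer than $n$ members only at a short instant, which gives the bound on $\omega^2$. ∎

*Corollary 2.* The spare copies change the reference model to $\mathbf x_{\tau-G'}$ and do not affect selection. Lemmas 1–3 and 6 concern only selection, so they are unchanged. Lemmas 4–5 and the proofs of both theorems apply with $G'$ chains. The divisibility condition gives $\phi=0$.

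Under the waiting rule, every group consists of the first $n$ clients in the list. The whole sequence of groups is then one rotation, so $\omega^2=1/n$. Lemma 5 applies to each entire chain, and part (b) holds with $Z$ replaced by zero. The proof of (1) uses only that the schedule is determined by the arrivals. This gives (3) with $Z_0=0$.

It remains to prove (2). Let $v$ be the last instant at which no group is formed. If there is none, then $T=I$. Otherwise some client $j$ is uncharged at $v$, so $J_j(v)\ge\lambda v-D_\lambda(0,I)-1$. If $T_v$ groups have been formed by then, the rotation gives $J_j(v)\le\mu T_v+1$. Hence

$$T=T_v+I-v\ge\min\{1,\lambda/\mu\}\,I-\frac{D_\lambda(0,I)+2}{\mu},$$

and (5) completes the proof. ∎
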